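\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\eps}{\varepsilon}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Sharp Regret Asymptotics for Bandit Learning\\ with Positive Externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a platform with positive externalities, each reward earned from an arm makes later users more likely to prefer that arm. Shah, Blanchet and Johari modeled this by a multiarmed bandit in which preferences follow the $\alpha$th power of past rewards, and bounded the order of the regret for a known horizon $T$. We determine the optimal regret, including its leading constant, for every $\alpha>0$ and any number of arms. For $\alpha>1$ it has order $\ln T$, below the order $\ln^\alpha T$ previously reported to be optimal. We also answer their question about an unknown horizon. Not knowing $T$ costs a constant factor if $\alpha\le 1/2$, raises the regret to order $(T/\ln T)^\alpha$ if $1/2<\alpha<1$, and makes it nearly linear if $\alpha\ge1$. In this setting we find the sharp constant for every $\alpha\le1$.
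\end{abstract}

\section{Introduction}

Recommendation services and online retailers learn which items to show by trying them on users, and the trials change the audience. An item that pleases today's visitors draws similar visitors tomorrow. Every success on an inferior item therefore leaves a lasting mark on the population, while a neglected item loses the audience on which it could be tested. This paper asks exactly how much these effects cost a learner.

We work in the model of Shah, Blanchet and Johari \cite{SBJ}. There are $m$ arms with unknown means $\mu_a$, and an arm can yield a reward only if the current user prefers it. The chance of this is proportional to $(\theta_a+S_a)^\alpha$, where $S_a$ counts the arm's past rewards and $\theta_a$ is its initial popularity. The main result of \cite{SBJ} is an algorithm, BE-AE, with the regret shown in the first row of Table~\ref{tbl}, accompanied by lower bounds stated with the same orders. BE-AE is given $T$, $\alpha$ and $\theta$, and whether these inputs can be dropped was left open.

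Our analysis does the accounting per reward instead of per round. Each reward has a \emph{price} in regret and carries a certain amount of \emph{information}, and both depend only on the current popularities. Learning then amounts to choosing a cheap, informative path for the popularity vector. This leads to three groups of results.

{\bf Lower bounds.} In Section~\ref{sec:lower} we prove an instance-dependent lower bound whose constant $V$ is the value of a path optimization problem. We solve this problem for two arms.

{\bf Suboptimality of horizon-free approaches.} In Section~\ref{sec:free} we show that a policy which does not know $T$ must do worse, for every $\alpha>0$. The penalty changes from a constant factor to a power of $T$ at $\alpha=1/2$.

{\bf Optimal algorithms.} In Section~\ref{sec:alg} we attain the constant $V$ with the same inputs as BE-AE. A simpler algorithm attains the optimal order without knowing $\alpha$ or $\theta$. Both have regret $O(\ln T)$ when $\alpha>1$, so the $\Omega(\ln^\alpha T)$ lower bound stated in \cite{SBJ} does not hold. We also match the horizon-free lower bounds, with sharp constants for $\alpha\le1$ and up to an iterated logarithm for $\alpha>1$.

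\begin{table}[t]
\centering\small
\def\arraystretch{1.9}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{c||c|c|c|c|}
 & $0<\alpha\le\frac12$ & $\frac12<\alpha<1$ & $\alpha=1$ & $\alpha>1$\\ \hline\hline
BE-AE \cite{SBJ} & \multicolumn{2}{c|}{$O(T^{1-\alpha}\ln^\alpha T)$} & $O(\ln^2T)$ & $O(\ln^\alpha T)$\\ \hline
Optimum, $T$ known & \multicolumn{2}{c|}{$\sim\frac{V}{1-\alpha}(\mu^*T)^{1-\alpha}(\alpha\ln T)^\alpha$} & $\sim V\ln^2T$ & $\sim V\ln T$\\ \hline
Optimum, $T$ unknown & $\Theta(T^{1-\alpha}\ln^\alpha T)$ & $\Theta((T/\ln T)^\alpha)$ & $\sim\frac{e\mu^*T}{\ln T\ln_2T\ln_3T}$ & $\frac{T}{(\ln_2T)^{1+o(1)}}$\\ \hline
\end{tabular}
\caption{Expected regret. Here $\mu^*=\max_a\mu_a$ and $\ln_k$ is the $k$-fold logarithm. The lower bounds in the last row hold along a sequence of horizons. The sharp constants for its first two entries are given in \eqref{eq:psi}.}\label{tbl}
\end{table}

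\section{Related work}

The model and the idea of balancing rewards across arms during exploration are due to \cite{SBJ}, whose bounds are, to our knowledge, the best available for it. Zhou et al.\ \cite{ZLDD} obtain logarithmic regret under superlinear reinforcement in a different model. There the users choose the arms, and the platform can pay to raise the probability that an arm is chosen. Our platform has no such way to revive an unpopular arm. Faw et al.\ \cite{FCH} study affinity bias, where past pulls distort the observed feedback. Here the externality changes the rewards themselves.

Exact regret constants go back to Lai and Robbins \cite{LR}, whose change of measure we use. Graves and Lai \cite{GL} expressed such constants as optimization problems over sampling allocations. In our problem the order of sampling also matters, so the optimization is over paths. The design of our main algorithm, with a pilot phase, an estimated optimal solution and a fallback, follows Lattimore and Szepesv\'ari \cite{LS}.

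We borrow three further tools. Our concentration bound for waiting times uses an argument of Janson \cite{Jan}. The horizon-free algorithm for $\alpha<1$ contains a KL-UCB index \cite{GC}. The one for $\alpha\ge1$ uses the randomly shifted geometric schedule from online bidding \cite{CKNY}, and the factor $e$ at $\alpha=1$ has the same origin as the optimal competitive ratio for that problem.

\section{Preliminaries}

We recall the model of \cite{SBJ} and then rewrite the regret as a sum over rewards.

\subsection{Model}

{\bf Arms.} Let $A=\{1,\dots,m\}$ with $m\ge2$. An \emph{instance} is a vector $\mu\in(0,1)^m$ with a unique best arm $a^*$. We abbreviate the subscript $a^*$ to $*$ and write
\[
\mu^*=\mu_{a^*},\qquad B=A\setminus\{a^*\},\qquad r_a=\mu^*/\mu_a,\qquad \Delta=\min_{b\in B}(\mu^*-\mu_b).
\]
Sums over $b$ range over $B$.

{\bf Arrivals and rewards.} Fix $\alpha>0$ and $\theta\in(0,\infty)^m$. In round $t$ the platform pulls an arm $I_t$, chosen from its past observations and private randomness, and observes a reward $X_t\in\{0,1\}$. Let $T_a(t)$ and $S_a(t)$ be the numbers of pulls and rewards of arm $a$ in the first $t$ rounds. The \emph{state} is $N(t)=\theta+S(t)$. In state $x$ the arriving user prefers arm $a$ with probability
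\[
\lambda_a(x)=\frac{x_a^\alpha}{\sum_{a'\in A}x_{a'}^\alpha},
\]
and a preferred arm $a$ pays with probability $\mu_a$. Thus, given the past and $I_t$, the reward $X_t$ is Bernoulli with mean $p_t=\mu_{I_t}\lambda_{I_t}(N(t-1))$.

Asymptotic statements are for fixed $\mu,\alpha,\theta$. The letters $K$ and $c$ denote positive constants that may depend on fixed parameters and may change from line to line.

\subsection{The oracle and regret}

{\bf Regret and loss.} Let $\Gamma_T=\sum_{t\le T}X_t$, and let $\Gamma^*_T$ be the same total for the oracle that always pulls $a^*$. The regret is $R_T=\Gamma_T^*-\Gamma_T$. We call $\ell_t=\mu^*-p_t\ge0$ the \emph{loss} in round $t$, and set
\[
L_T=\E\sum_{t\le T}\ell_t=\mu^*T-\E[\Gamma_T].
\]

{\bf The price of a reward.} A reward from arm $a$ in state $x$ has \emph{price} $\pi_a(x)=r_a/\lambda_a(x)-1$. Note that
\begin{equation}\label{eq:price}
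\pi_*(x)=x_*^{-\alpha}\sum_b x_b^\alpha,\qquad \pi_b(x)\ge r_b-1+r_b(x_*/x_b)^\alpha\quad(b\in B).
\end{equation}
Let $C_T$ be the total price of the rewards in the first $T$ rounds. The conditional mean of $X_t\pi_{I_t}(N(t-1))$ is $p_t(\mu^*/p_t-1)=\ell_t$. Hence
\begin{equation}\label{eq:identity}
L_T=\E[C_T].
\end{equation}
In the same way, expected loss equals expected price on any predictable set of rounds.

Let $H(n)=\sum_{k\le n}k^{-\alpha}$. By \eqref{eq:price} the oracle pays $O(H(T))$, so $\E[R_T]=L_T-O(H(T))$. This error is negligible in all our statements, and we prove them for $L_T$.

\section{Lower bounds}\label{sec:lower}

In this section a policy may depend on $T$, $\alpha$ and $\theta$. Let $\beta=\min(\alpha,1)$ and
\[
\varphi(T)=\begin{cases}\frac{1}{1-\alpha}(\mu^*T)^{1-\alpha}(\alpha\ln T)^\alpha,&\alpha<1,\\ \ln^2T,&\alpha=1,\\ \ln T,&\alpha>1.\end{cases}
\]
A policy is \emph{uniformly good} if $\E[R_T]=O(T^{1-\beta+\eps})$ for every instance and every $\eps>0$. As in \cite{LR}, this excludes policies tailored to one instance.

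A uniformly good policy can afford to miss the best arm only with probability about $T^{-\beta}$. It therefore needs information $\beta\ln T$ against each $b\in B$. Let $\kl$ be the Bernoulli relative entropy. For $0<p<q<1$, the information per reward for telling mean $p$ from mean $q$ at preference probability $\lambda$ is
\[
\iota(p,q;\lambda)=\frac{\kl(\lambda p,\lambda q)}{\lambda p}=\frac1p\int_p^q\frac{u-p}{u(1-\lambda u)}\,du .
\]
The integral is defined for all $\lambda\in[0,1]$. It is positive, jointly continuous, and strictly increasing in $\lambda$. Put $\iota_b(\lambda)=\iota(\mu_b,\mu^*;\lambda)$. Then $\iota_b(0)=h(r_b)$, where $h(y)=y-1-\ln y$.

Suppose exploration ends in state $z$ and only $a^*$ is pulled afterwards. By \eqref{eq:price}, the remaining price is about $\sum_bz_b^\alpha\int_{z_*}^{\mu^*T}y^{-\alpha}dy$. For $\alpha\le1$ this dominates the price of exploration. For $\alpha>1$ the two are comparable. This motivates the next definition.

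\begin{definition}[Plans]
A \emph{plan} is a finite polygonal path $\gamma$ in $\mathbb R^m$ that starts at the origin, is nondecreasing in each coordinate, and lies in $(0,\infty)^m$ after leaving the origin. It is \emph{feasible} if $\int_\gamma\iota_b(\lambda_b(x))\,dx_b\ge1$ for all $b\in B$. If $\gamma$ ends at $z$, its value is
\[
F(\gamma)=\begin{cases}\sum_bz_b^\alpha,&\alpha\le1,\\[2pt] \sum_{a\in A}\int_\gamma\pi_a(x)\,dx_a+\Phi(z),&\alpha>1,\end{cases}
\qquad\text{where }\ \Phi(z)=\frac{z_*^{1-\alpha}}{\alpha-1}\sum_bz_b^\alpha .
\]
Let $V=V(\mu,\alpha)$ be the infimum of $F$ over feasible plans.
\end{definition}

The constant $V$ does not depend on $\theta$. The following proposition bounds it and evaluates it for two arms. All proofs are given in the Appendix.

\begin{proposition}\label{prop:V}
We have $0<V<\infty$. Moreover:
\begin{enumerate}
\item If $\alpha\le1$, then $\sum_b(\mu_b/\kl(\mu_b,\mu^*))^\alpha\le V<\sum_bh(r_b)^{-\alpha}$, with equality on the left when $m=2$.
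\item If $\alpha>1$, then $V\ge\sum_b(\mu^*-\mu_b)/\kl(\mu_b,\mu^*)$. When $m=2$ and $B=\{b\}$,
\[
V=\min_{y>0}\ \frac{r_b(1+y^\alpha)-1+\frac{\alpha}{\alpha-1}y^{1-\alpha}}{\iota_b\big(1/(1+y^\alpha)\big)}.
\]
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:lower}
For every $\alpha>0$, every uniformly good policy and every instance,
\[
\liminf_{T\to\infty}\ \E[R_T]/\varphi(T)\ge V .
\]
\end{theorem}

\section{Suboptimality of horizon-free approaches}\label{sec:free}

A policy is \emph{horizon-free} if it does not depend on $T$. It may still use $\alpha$ and $\theta$. The doubling trick is unavailable here, because restarting an algorithm does not reset the population.

Such a policy must keep returning to arms whose audience has dwindled. For $\alpha<1$ it needs $N_b(t)$ of order $\ln t$, so it needs a constant number of new rewards from $b$ each time $t$ doubles. Each has price of order $(t/\ln t)^\alpha$, which overtakes $\varphi(t)$ once $\alpha>1/2$. For $\alpha\ge1$, renewed exploration can take longer than the whole past. The regret can still be sublinear if the exploration is timed at random.

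For $\alpha<1$ let $\kappa=\min(\alpha,1-\alpha)$ and $\kappa_b=\kappa/h(r_b)$. Define
\begin{equation}\label{eq:psi}
\psi(T)=\begin{cases}
\frac{1}{1-\alpha}(\mu^*T)^{1-\alpha}\sum_b(\kappa_b\ln T)^\alpha,&0<\alpha\le\frac12,\\[4pt]
\frac1\alpha(\mu^*T/\ln T)^\alpha\sum_br_b\kappa_b^{1-\alpha},&\frac12<\alpha<1,\\[4pt]
e\mu^*T/(\ln T\,\ln_2T\,\ln_3T),&\alpha=1.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:freelower}
Consider any horizon-free policy.
\begin{enumerate}
\item Let $\alpha<1$. If $\E[R_T]=O(T^{1-\kappa+\eps})$ for all instances and all $\eps>0$, then $\limsup_T\E[R_T]/\psi(T)\ge1$ on every instance.
\item Let $\alpha=1$. If $\E[R_T]=O(T/\ln T)$ for all instances, then $\limsup_T\E[R_T]/\psi(T)\ge1$ on every instance.
\item Let $\alpha>1$. If $\E[R_T]=o(T)$ for all instances, then $\sum_{T\ge2}\E[R_T]/(T^2\ln T)=\infty$ on every instance.
\end{enumerate}
\end{theorem}

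A policy that violates one of these hypotheses has even larger regret on some instance. For $\alpha\le1/2$ we have $\psi=\varphi\sum_bh(r_b)^{-\alpha}$, which exceeds $V\varphi$ by Proposition~\ref{prop:V}. So there is a penalty even when the order is unchanged.

\section{Optimal algorithms}\label{sec:alg}

Our algorithms are built from one operation. A \emph{step} on arm $a$ pulls $a$ until it yields a reward. The state $x$ is constant until then, so the number $G$ of pulls is geometric with parameter $\mu_a\lambda_a(x)$. The \emph{score} of the step is $Y=\lambda_a(x)G$, which has mean $1/\mu_a$. The \emph{estimate} of $\mu_a$ from a set of steps is the reciprocal of their average score. A \emph{cycle} is one step on each arm.

\subsection{Balanced exploration with doubling}

We begin with a variant of balanced exploration that uses only pull counts.

\begin{definition}
{\bf Balanced Exploration with Doubling (BE-D).} Given $T$, let $n_j=2^j\lceil3\ln T\rceil$ and $\eta_j=(j2^{-j})^{1/2}$ for $j\ge1$. Run cycles, and let $G_{a,j}$ be the number of pulls of $a$ in cycles $n_j+1,\dots,2n_j$. After cycle $2n_j$, if some arm $a$ satisfies $G_{a',j}>e^{4\eta_j}G_{a,j}$ for all $a'\ne a$, commit to $a$ for all remaining rounds.
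\end{definition}

\begin{proposition}\label{prop:BED}
BE-D uses neither $\alpha$ nor $\theta$, and satisfies $\E[R_T]=O(\varphi(T))$ for every $\alpha>0$ and every instance. This remains true if $\mu^*=1$ is allowed.
\end{proposition}

For $\alpha>1$ this contradicts part 3 of Theorem 1 in \cite{SBJ}. The argument there takes the loss after exploration to be at least a constant times $N_b^\alpha$. By \eqref{eq:price}, the factor multiplying $N_b^\alpha$ is in fact of order $N_*^{1-\alpha}$, which is small once the best arm has also been explored.

\subsection{Planned exploration}

To reach the constant $V$, we balance only long enough to estimate $\mu$ and then steer the state along a nearly optimal plan.

\begin{definition}
{\bf Planned Exploration (PE).} Given $T$, $\alpha$ and $\theta$, let $n_0=\lceil(\ln T)^{1/2}\rceil$, $n_1=\lceil(\ln T)^{3/2}\rceil$ and $\eta=(\ln T)^{-1/8}$.
\begin{enumerate}
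\item \emph{Pilot.} Run $n_0$ cycles, giving estimates $\hat\mu_a$. Let $\hat a$ maximize $\hat\mu_a$, and let $\nu=e^{-3\eta}\hat\mu_{\hat a}$. Go to the fallback if $\hat\mu_{\hat a}\ge1$ or if $\hat\mu_a\ge\nu$ for some $a\ne\hat a$.
\item \emph{Route.} A route is a sequence of at most $n_1$ steps from the current state such that, for each $a\neq\hat a$,
\[
\hat J_a:=\sum\iota(\hat\mu_a,\nu;\lambda_a(x))\ge(1+\sqrt\eta)\,\beta\ln T,
\]
where the sum is over the states $x$ at which its steps on $a$ begin. Go to the fallback if no route exists. Otherwise follow a route that minimizes $F$ for the instance $\hat\mu$, with the integrals of prices replaced by sums over steps.
\item \emph{Test.} Take $n_1$ steps on $\hat a$, giving a fresh estimate $\tilde\mu$. For $a\ne\hat a$, compute the following sum over the route's steps on $a$:
\[
\Lambda_a=\sum\Big[\ln\frac{\hat\mu_a}{\nu}+(G-1)\ln\frac{1-\lambda_a(x)\hat\mu_a}{1-\lambda_a(x)\nu}\Big].
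\]
If $\tilde\mu\ge e^\eta\nu$ and $\Lambda_a\ge\beta\ln T$ for all $a\neq\hat a$, commit to $\hat a$.
\item \emph{Fallback.} Otherwise run $n_1$ cycles and commit to the arm with the largest estimate from these cycles.
\end{enumerate}
\end{definition}

The route is found by a finite search. Together with Theorem~\ref{thm:lower}, the next theorem is our main result.

\begin{theorem}\label{thm:PE}
For every $\alpha>0$ and every instance, PE satisfies $\lim_{T\to\infty}\E[R_T]/\varphi(T)=V$.
\end{theorem}

For example, on the instance simulated in \cite{SBJ}, with $\alpha=1$ and $\mu=(0.5,0.3)$, the optimal regret is $(V+o(1))\ln^2T$ with $V=0.3/\kl(0.3,0.5)\approx3.65$.

\subsection{Exploration without a horizon}

Both horizon-free algorithms use $\alpha$ and $\theta$. They randomize the times of their expensive steps, so that no fixed horizon is likely to fall just after one. Below, $h^{-1}$ is the inverse of $h$ on $[1,\infty)$.

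\begin{definition}
{\bf Paced Exploration (PACE($\eta$)),} for $\alpha<1$ and $\eta>0$. Draw independent uniform variables $a_k\in A$ and $\xi_k\in[0,1]$ for $k\ge1$. Before step $k$, let $s_a$ be the number of steps taken on $a$, and let $\hat\mu_a$ be the estimate from all of them. Use the first rule that applies.
\begin{enumerate}
\item[(i)] If $\min_as_a\le\sqrt{\ln k}$, step on an arm with the smallest $s_a$.
\item[(ii)] Let $\hat\rho_a=\min\{\ln k,\ (1+2\eta)\kappa/h(\max_{a'}\hat\mu_{a'}/\hat\mu_a)\}$, with $1/0=\infty$. If $\xi_k\le m\hat\rho_{a_k}/k$, step on $a_k$.
\item[(iii)] Step on an arm that maximizes $\hat\mu_a\,h^{-1}\big((1+\eta)\kappa\ln k/s_a\big)$.
\end{enumerate}
\end{definition}

\begin{definition}
{\bf Randomized Refresh (RR),} for $\alpha\ge1$. Draw $\zeta$ uniformly from $[0,1]$, and define $t_j$ by $\ln_5t_j=j+\zeta$ for $j\ge0$. Pull arm $1$ up to time $t_0$. Epoch $j$ consists of the rounds in $(t_j,t_{j+1}]$. It starts with a \emph{refresh} of $n_j=\lceil(\ln_2t_{j+1})^2\rceil$ cycles, abandoned if the epoch ends first. For the rest of the epoch, commit to the arm with the largest estimate from this refresh.
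\end{definition}

\begin{theorem}\label{thm:freeupper}
On every instance the following hold.
\begin{enumerate}
\item If $\alpha<1$, then PACE($\eta$) has $\limsup_T\E[R_T]/\psi(T)\le1+\eta$.
\item If $\alpha=1$, then RR has $\limsup_T\E[R_T]/\psi(T)\le1$.
\item If $\alpha>1$, then RR has $\E[R_T]=O\big(T/(\ln_2T\,\ln_3T\,\ln_4T)\big)$.
\end{enumerate}
\end{theorem}

Hence the constants in \eqref{eq:psi} are sharp. By Theorem~\ref{thm:freelower}, no horizon-free policy can replace $\ln_4T$ by $(\ln_4T)^{1+\eps}$ in part 3.

\section{Discussion and conclusions}

Two lessons emerge from these results.
\begin{enumerate}
\item A platform that knows its horizon recovers the classical order $\ln T$ when externalities are strong. It can gather all its evidence before the population hardens.
\item The same externalities are very costly to a platform that does not know its horizon. For $\alpha>1/2$, the main expense is testing arms that few users still prefer.
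\end{enumerate}

Some questions remain. We have no closed form for $V$ when $m\ge3$, and an iterated-logarithm gap is left for horizon-free policies when $\alpha>1$. Our results are also asymptotic. In particular, RR is meant to locate the boundary of what is possible, and its schedule is far too slow for practical use. Sharp bounds at moderate horizons would be valuable.

\section{Appendix}

We write ``w.h.p.'' for ``with probability tending to one''.

\subsection{Proof of Proposition~\ref{prop:V}}

A long diagonal segment is feasible, so $V<\infty$. Every feasible plan has $z_b\ge1/\iota_b(1)=\mu_b/\kl(\mu_b,\mu^*)$. Together with $\pi_b\ge r_b-1$, this gives both lower bounds.

Let $\alpha\le1$. A segment ending at a point with $z_b=1/\iota_b(0)$ for all $b$ satisfies every constraint strictly. It can be shortened, which gives the strict upper bound. For $m=2$, segments with $z_*/z_b\to0$ have $\lambda_b\to1$ and approach the lower bound.

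Let $\alpha>1$ and $m=2$, and put $y=x_*/x_b$. Then $d\Phi=\frac{\alpha}{\alpha-1}y^{1-\alpha}dx_b-\pi_*(x)\,dx_*$, and $\Phi$ tends to zero at the origin along the first segment of any plan. Therefore
\[
F(\gamma)=\int_\gamma\Big(r_b(1+y^\alpha)-1+\tfrac{\alpha}{\alpha-1}y^{1-\alpha}\Big)dx_b .
\]
The constraint is $\int_\gamma\iota_b(1/(1+y^\alpha))\,dx_b\ge1$. So $F(\gamma)$ is at least the minimum ratio of the two integrands, and a segment with the minimizing $y$ attains it. The minimum exists because the ratio diverges as $y\to0$ and as $y\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We start with two lemmas that are also used for Theorem~\ref{thm:freelower}.

\begin{lemma}\label{lem:lln}
If $L_t=o(t)$, then $S_*(t)/t\to\mu^*$ and $S_b(t)/t\to0$ for $b\in B$, in probability. For a horizon-free policy, the convergence is almost sure along any deterministic sequence $t_j\to\infty$ with $\sum_jL_{t_j}/t_j<\infty$. It is almost sure along all $t$ if $L_t=O(t^{1-\delta})$ for some $\delta>0$.
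\end{lemma}

\begin{proof}
The martingale $M_t=\sum_{s\le t}(X_s-p_s)$ has bounded increments, so $M_t/t\to0$. Also,
\[
\sum_bS_b(t)\le\Delta^{-1}\sum_{s\le t}\ell_s,\qquad \Gamma_t=\mu^*t-\sum_{s\le t}\ell_s+M_t .
\]
It remains to see that $t^{-1}\sum_{s\le t}\ell_s\to0$. Its mean is $L_t/t$, which proves the first two claims. For the third, take $t_j=2^j$ and use monotonicity of the sum.
\end{proof}

For $q\in[\mu^*,1)$, define the information collected on $b\in B$ by
\[
J_b^q(t)=\sum_{s\le t}\one\{I_s=b\}\,X_s\,\iota\big(\mu_b,q;\lambda_b(N(s-1))\big),\qquad J_b=J_b^{\mu^*}.
\]

\begin{lemma}\label{lem:info}
Fix $b\in B$ and $q\in(\mu^*,1)$, and let $\mu'$ be $\mu$ with $\mu_b$ replaced by $q$. Consider a sequence of policies, times $t$ and numbers $d\to\infty$ such that $L_t=o(t)$ under $\mu$ and $L_t=O(te^{-d})$ under $\mu'$. Then for every $\eps>0$, under $\mu$ we have $J_b^q(t)\ge(1-\eps)d$ w.h.p.
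\end{lemma}

\begin{proof}
Let $\Lambda(s)$ be the log-likelihood ratio of $\mu$ to $\mu'$ for the first $s$ rounds. It changes only when $b$ is pulled. At preference probability $\lambda$, its increment is
\[
X_s\ln\frac{\mu_b}{q}+(1-X_s)\ln\frac{1-\lambda\mu_b}{1-\lambda q},
\]
with conditional mean $p_s\iota(\mu_b,q;\lambda)$. Hence $M=\Lambda-J_b^q$ is a martingale. Its increment is $O(1)$ if $X_s=1$ and $O(\lambda)$ if $X_s=0$, so its conditional variance is at most $Kp_s\one\{I_s=b\}$.

Let $\sigma$ be the minimum of $t$ and the first time at which $J_b^q\ge d$. Each reward from $b$ adds at least $h(q/\mu_b)$ to $J_b^q$, so $\E[M_\sigma^2]\le K\E[S_b(\sigma)]=O(d)$. On the event $E=\{J_b^q(t)<(1-\eps)d,\ T_b(t)\le t/2\}$ we have $\sigma=t$. A change of measure gives
\[
\P_\mu(E)\le\P_\mu(M_\sigma>\eps d/2)+e^{(1-\eps/2)d}\,\P_{\mu'}(T_b(t)\le t/2).
\]
The first term is $O(1/d)$. Under $\mu'$, each pull of an arm other than $b$ loses at least $q-\mu^*$, so the last probability is $O(e^{-d})$ by Markov's inequality. Thus $\P_\mu(E)\to0$. Finally, $\P_\mu(T_b(t)>t/2)\le2L_t/(\Delta t)\to0$.
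\end{proof}

As $q\downarrow\mu^*$, the ratio $\iota(\mu_b,q;\lambda)/\iota_b(\lambda)$ tends to one uniformly in $\lambda$. So if $w>0$ and $L_t=O(t^{1-w+\delta})$ for all instances and all $\delta>0$, the lemma gives, for every $\eps>0$,
\begin{equation}\label{eq:info}
\min_bJ_b(t)\ge(1-\eps)\,w\ln t\qquad\text{w.h.p.}
\end{equation}

Next we turn a trajectory into a plan by joining $0,\theta,N(1),\dots,N(t)$ with segments. Along a segment in direction $a$ the function $\lambda_a$ increases, so the information rate increases and the price decreases. The plan therefore has information at least $J_b(t)$ on each $b$, and total price at most $C_t+K$, where $K$ covers the first segment. Dividing a plan by $d$ divides its information by $d$ and its value by $d^\beta$. Thus $\min_bJ_b(t)\ge d$ implies
\begin{equation}\label{eq:plan}
\sum_bN_b(t)^\alpha\ge Vd^\alpha\quad(\alpha\le1),\qquad C_t+K+\Phi(N(t))\ge Vd\quad(\alpha>1).
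\end{equation}

Now take a uniformly good policy with horizon $T$. Fix $\eps\in(0,1)$, and let $t=\lceil T/\ln T\rceil$ and $d=(1-\eps)\beta\ln T$. Since $L_t\le L_T$ and $\ln t\sim\ln T$, \eqref{eq:info} and Lemma~\ref{lem:lln} show that w.h.p.
\[
\min_bJ_b(T)\ge\min_bJ_b(t)\ge d\qquad\text{and}\qquad S_*(T)\ge(1-\eps)\mu^*T .
\]
We bound $C_T$ on this event.

\underline{Case 1 ($\alpha<1$):} Summing \eqref{eq:price} over the rewards of $a^*$ after time $t$ gives
\begin{equation}\label{eq:ramp}
C_T\ge\sum_bN_b(t)^\alpha\int_{t+\theta_*}^{(1-\eps)\mu^*T}y^{-\alpha}\,dy .
\end{equation}
By \eqref{eq:plan}, this is at least $(1-\eps-o(1))V\varphi(T)$.

\underline{Case 2 ($\alpha=1$):} We may assume $C_T\le V\ln^2T$. Then \eqref{eq:price} gives $N_b(T)=O(\ln^2T)$. By \eqref{eq:price} again, every reward from $B$ is collected while $N_*\le K\ln^4T$. Each later reward of $a^*$ has price $\sum_bN_b(T)/N_*$. So \eqref{eq:plan} gives
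\[
C_T\ge Vd\int_{K\ln^4T+1}^{(1-\eps)\mu^*T}\frac{dy}y=(1-\eps-o(1))V\ln^2T .
\]

\underline{Case 3 ($\alpha>1$):} We may assume $C_T\le V\ln T$. Then $N_b(T)=O(\ln T)$, so $\Phi(N(T))=o(1)$. Now \eqref{eq:plan} gives $C_T\ge Vd-O(1)$.

In each case $C_T\ge(1-\eps-o(1))V\varphi(T)$ w.h.p. Since $C_T\ge0$, the theorem follows from \eqref{eq:identity}. \qed

\subsection{Proof of Theorem~\ref{thm:freelower}}

\subsubsection*{Part 1}

By Lemma~\ref{lem:lln}, almost surely $S_*(t)/t\to\mu^*$ and $\lambda_b(N(t))\to0$. Hence $J_b(t)\le(h(r_b)+o(1))S_b(t)+O(1)$ almost surely. With \eqref{eq:info}, this gives for every $\eps>0$
\begin{equation}\label{eq:Sb}
S_b(t)\ge(1-\eps)\kappa_b\ln t\quad\text{for all }b\in B,\quad\text{w.h.p.}
\end{equation}
For $\alpha\le1/2$, substituting this into \eqref{eq:ramp} proves the claim.

Let $\alpha>1/2$. Choose $t_0$ so that, with probability at least $1-\eps$, we have $N_*(s-1)\ge(1-\eps)\mu^*s$ for all $s>t_0$. On this event, \eqref{eq:price} gives
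\[
\sum_{s\le T}\frac{C_s-C_{s-1}}{s^\alpha}\ge((1-\eps)\mu^*)^\alpha\sum_br_b\sum_{k=t_0}^{S_b(T)-1}(\theta_b+k)^{-\alpha}.
\]
Take expectations, use \eqref{eq:Sb}, and let $\eps\to0$. We obtain
\begin{equation}\label{eq:weighted}
\sum_{s\le T}\frac{L_s-L_{s-1}}{s^\alpha}\ge(1-o(1))\,\frac{(\mu^*)^\alpha}{1-\alpha}\sum_br_b(\kappa_b\ln T)^{1-\alpha}.
\end{equation}
Suppose $L_s\le v\psi(s)$ for all large $s$. Summation by parts bounds the left side by $O(1)+v\alpha\sum_{2\le s\le T}\psi(s)s^{-1-\alpha}$. This is $v+o(1)$ times the right side of \eqref{eq:weighted}. Hence $v\ge1$.

\subsubsection*{Pathwise estimates for Parts 2 and 3}

Fix $b\in B$ and $q\in(\mu^*,1)$. Apply Lemma~\ref{lem:info} with $d=\ln(t/(1+L_t'))$, where $L'_t$ is the expected loss under $\mu'$. Since $J_b^q\le KS_b$, we get $S_b(t)\to\infty$ in probability, and so almost surely by monotonicity. In Part 2 we also get $S_b(t)\ge c\ln_2t$ w.h.p.

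We use L\'evy's extension of the Borel--Cantelli lemma \cite[Theorem 12.15]{Wil}. It states that, almost surely, if the number of occurrences in an adapted sequence of events diverges, then it is asymptotic to the sum of their conditional probabilities. Thus, almost surely,
\[
\sum_{s\le t}\one\{I_s=b\}p_s\sim S_b(t),\qquad Q:=\sup_t\frac{\sum_{s\le t}p_s}{\Gamma_t+1}<\infty .
\]
Define
\[
Z(t)=\sum_{s\le t}\frac{\ell_s}{s},\qquad g(t)=\frac{t+1}{\Gamma_t+1}\ge1,\qquad U(t)=\sum_{s\le t}\frac{\ell_s}{(\Gamma_{s-1}+1)^\alpha}=\sum_{s\le t}\frac{\ell_s}{s}\,s^{1-\alpha}g(s-1)^\alpha .
\]
The first inequality below says that collecting rewards from $b$ forces $U$ to grow. The second lets us control $U$ by $Z$.

\begin{lemma}\label{lem:clock}
Let $\tau_n$ be the first time at which $S_b=n$. Almost surely,
\begin{align}
U(\tau_{2n})-U(\tau_n)&\ge cn^{1-\alpha}&&\text{for all large }n,\label{eq:clock}\\
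g(s)&\le g(t)\exp\big((Z(s)-Z(t)+Q)/\mu^*\big)&&\text{for all }t\le s.\label{eq:g}
\end{align}
\end{lemma}

\begin{proof}
We have $\sum_aN_a^\alpha\ge c(\Gamma+1)^\alpha$, and $\ell_s\ge\Delta$ when $I_s=b$. So for $s\le\tau_{2n}$,
\[
\one\{I_s=b\}p_s\le Kn^\alpha\big(U(s)-U(s-1)\big).
\]
For large $n$, the sum of the left side over $(\tau_n,\tau_{2n}]$ is at least $n/2$. This proves \eqref{eq:clock}.

For \eqref{eq:g}, let $u=\max(t,\Gamma_s)\le s$. Then
\[
Z(s)-Z(t)\ge\sum_{j=u+1}^s\frac{\mu^*-p_j}{j}\ge\mu^*\ln\frac{s+1}{u+1}-Q .
\]
Also $u+1\le g(t)(\Gamma_s+1)$, so $g(s)\le g(t)(s+1)/(u+1)$.
\end{proof}

\subsubsection*{Part 2}

Suppose $L_t\le vt/(\ln t\,\ln_2t\,\ln_3t)$ for all large $t$. We must show $v\ge e\mu^*$. Let $t_j$ be the least integer with $\ln_4t_j\ge j$, and let $Z_j=Z(t_j)-Z(t_{j-1})$. Summation by parts gives
\[
\E[Z_j]\le\frac{L_{t_j}}{t_j}+\sum_{t_{j-1}<s<t_j}\frac{L_s}{s(s+1)}\le v+o(1).
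\]
Since $\sum_jL_{t_j}/t_j<\infty$, Lemma~\ref{lem:lln} shows that $\sup_jg(t_j)<\infty$ almost surely. By \eqref{eq:g}, there is a finite random variable $Q'$ with
\[
U(t_j)-U(t_{j-1})\le Q'Z_je^{Z_j/\mu^*}\qquad\text{for all }j\ge2 .
\]
On the other hand, summing \eqref{eq:clock} over powers of two gives $U(t)\ge c\ln S_b(t)$ for large $t$. Hence $U(t_n)\ge c\ln_3t_n\ge ce^n$ w.h.p. Comparing the two bounds, for every $w\in(0,\mu^*)$ we have $\max_{2\le j\le n}Z_j\ge wn$ w.h.p.

Since $\ln^+y\le y/e$, for every $k$ we have
\[
\sum_{n=2}^k\frac1n\one\Big\{\max_{2\le j\le n}Z_j\ge wn\Big\}\le\sum_{j=2}^k\ \sum_{j\le n\le Z_j/w}\frac1n\le\sum_{j=2}^k\ln^+\frac{Z_j}{w(j-1)}\le\sum_{j=2}^k\frac{Z_j}{ew(j-1)} .
\]
Take expectations, divide by $\ln k$, and let $k\to\infty$. This gives $v\ge ew$. Let $w\uparrow\mu^*$.

\subsubsection*{Part 3}

Suppose $\sum_{t\ge2}L_t/(t^2\ln t)<\infty$. Exchanging sums shows that $\E\sum_{s\ge2}\ell_s/(s\ln s)<\infty$. By Kronecker's lemma, $Z(t)=o(\ln t)$ almost surely. Fix a sample path on which this and Lemma~\ref{lem:clock} hold and $Q<\infty$. Below, $K$ may depend on the path but not on $\eps$ or $t$.

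Let $0<\eps<\mu^*\min\{1/4,(\alpha-1)/(2\alpha)\}$. As $Z(t)-\eps\ln t\to-\infty$, there are arbitrarily large $t$ such that
\[
Z(s)-Z(t)\le\eps\ln(s/t)\qquad\text{for all }s\ge t .
\]
For such $t$ we have $\sum_{t<s\le2t}p_s\ge\mu^*t-2t\eps\ln2\ge\mu^*t/2$. Hence $g(2t)\le K$ by the definition of $Q$. Then \eqref{eq:g} gives $g(s)^\alpha\le K(s/t)^{(\alpha-1)/2}$ for $s\ge2t$. Splitting time into dyadic blocks,
\[
U(\infty)-U(2t)\le Kt^{1-\alpha}\sum_{i\ge1}2^{-i(\alpha-1)/2}\big(Z(2^{i+1}t)-Z(t)\big)\le K\eps t^{1-\alpha}.
\]
But $\tau_{2t}\ge2t$, so by \eqref{eq:clock} the left side is at least $c(2t)^{1-\alpha}$ for large $t$. This is a contradiction when $\eps$ is small. \qed

\subsection{Proof of Proposition~\ref{prop:BED}}

In the upper bounds, we imagine that an exploration phase cut off by the horizon or by the end of an epoch is run to completion. This defines all estimates and can only increase the duration and price of the phase. The next lemma follows \cite{Jan}.

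\begin{lemma}\label{lem:conc}
The score of a step on $a$ satisfies $\E[e^{z\mu_aY}\mid\text{past}]\le1/(1-z)$ for all $z<1$. Let $\hat\mu$ be the estimate from the first $n$ steps on $a$ after a stopping time. Conditionally on the past at that time,
\[
\P(\mu_a/\hat\mu\ge y)\le e^{-nh(y)}\quad(y\ge1),\qquad \P(|\ln(\hat\mu/\mu_a)|>\eta)\le2e^{-n\eta^2/3}\quad(0<\eta\le1).
\]
\end{lemma}

\begin{proof}
With $p=\mu_a\lambda_a(x)$, we have $\E[e^{zpG}]=p/(e^{-zp}-1+p)\le1/(1-z)$. Iterate this over the $n$ steps and apply Markov's inequality with $z=1-1/y$. This gives the bound $e^{-nh(y)}$ for the upper tail of $\mu_a/\hat\mu$ when $y\ge1$, and for the lower tail when $y\le1$. Finally, $h(e^{\pm\eta})\ge\eta^2/3$.
\end{proof}

During cycles $n_j+1,\dots,2n_j$ of BE-D we have $|\ln(m\lambda_a)|\le K/n_j$. For large $T$ this is at most $\eta_j$ for every $j$. Also $n_j\eta_j^2/3\ge j\ln T$. By Lemma~\ref{lem:conc} and a union bound, with probability $1-O(1/T)$ all the blocks that are run satisfy
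\[
\Big|\ln\frac{\mu_aG_{a,j}}{mn_j}\Big|\le2\eta_j\qquad\text{for all }a .
\]
On this event BE-D can commit only to $a^*$. It does so by cycle $2n_{j^*}$, where $j^*$ is the least $j$ with $8\eta_j<\min_b\ln r_b$. This index does not depend on $T$.

Prices are bounded during the cycles, so the first $2n_{j^*}$ cycles have price $O(\ln T)$. If BE-D commits to $a^*$ by then, all coordinates of the state are $\Theta(\ln T)$ when it does. By \eqref{eq:price}, the remaining price is then at most
\[
K\ln^\alpha T\sum_{k=0}^T(\ln T+k)^{-\alpha}=O(\varphi(T)).
\]
Any other rounds occur with probability $O(1/T)$ and contribute $O(1)$ to $L_T$. We did not use $\mu^*<1$. \qed

\subsection{Proof of Theorem~\ref{thm:PE}}

It suffices to prove the upper bound, since PE is then uniformly good and Theorem~\ref{thm:lower} applies. We first record a crude estimate. Among the first $n$ rewards, the $k$th reward of any arm has price at most $Kn^\alpha k^{-\alpha}$. So if $s$ of the first $n$ rewards come from arm $a$, then
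\begin{equation}\label{eq:crude}
\text{their total price is at most }Kn^\alpha H(s).
\end{equation}

{\bf Wrong commitments.} Condition on a pilot that leads to a route with $\hat a\ne a^*$. The route is then fixed, and the durations of its steps are independent geometric variables.

Suppose $\mu^*\ge\nu$. Each factor of $e^{\Lambda_*}$ is a likelihood ratio that would have mean one if arm $a^*$ had mean $\nu$. The factor is increasing in $G$, and $G$ is stochastically smaller under $\mu^*$. So $\E[e^{\Lambda_*}]\le1$, and the test passes with probability at most $T^{-\beta}$.

Suppose $\mu^*<\nu$. Then passing requires $\tilde\mu>e^\eta\mu_{\hat a}$, which has probability at most $2e^{-n_1\eta^2/3}=o(1/T)$.

The fallback errs with probability $O(e^{-cn_1})=o(1/T)$. Hence rounds spent committed to a wrong arm contribute $O(T^{1-\beta})=o(\varphi(T))$ to $L_T$. We bound all other rounds by their price.

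{\bf The route.} Let $E$ be the event that $|\ln(\hat\mu_a/\mu_a)|\le\eta$ for all $a$. By Lemma~\ref{lem:conc}, $\P(E^c)\le2m\exp(-(\ln T)^{1/4}/3)$. On $E$, for large $T$, the pilot does not trigger the fallback and $\hat a=a^*$. Moreover, the estimated information rates $\iota(\hat\mu_b,\nu;\lambda)$ and the estimated prices are within a factor $1+o(1)$ of $\iota_b(\lambda)$ and $\pi_a(x)$, uniformly in $\lambda$ and $x$. For the prices, this holds because $\pi_*$ does not involve the means and $\pi_b\ge(r_b-1)/\lambda_b$.

Fix $\eps>0$ and a feasible plan $\gamma$ with $F(\gamma)\le V+\eps$. Let $d=(1+\eps)\beta\ln T$. Move a point along $d\gamma$, and take a step on $a$ whenever its $a$th coordinate reaches a positive integer, breaking ties arbitrarily. This gives a sequence of $O(\ln T)$ steps. Started after the pilot, it keeps the state within $O(1)$ of the moving point shifted by $(n_0,\dots,n_0)$, and $n_0=o(d)$.

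The ratios of coordinates are bounded along $\gamma$, and hence along these states. On a cone with bounded ratios, the prices and information rates are bounded, homogeneous of degree zero, and uniformly continuous away from the origin. So their sums over the sequence, divided by $d$, converge as Riemann sums to the integrals along $\gamma$. Also, the final state divided by $d$ converges to the endpoint of $\gamma$. For large $T$ the sequence is therefore a route on $E$. It follows that on $E$ the route chosen by PE has value, under the true $\mu$, at most
\begin{equation}\label{eq:route}
(V+\eps+o(1))\,d^\beta .
\end{equation}

{\bf The test.} Condition on a pilot in $E$. Since $e^\eta\nu\le e^{-\eta}\mu^*$, the condition on $\tilde\mu$ fails with probability $o(1/T)$.

Fix $b\in B$, and let the route take $n$ steps on $b$. Then $cn\le\hat J_b\le Kn$, so $n\ge c\ln T$. Writing $Y_k$ and $\lambda_k$ for the scores and preference probabilities of these steps,
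\[
\Lambda_b-\hat J_b=\sum_{k=1}^nw_k\Big(Y_k-\frac1{\hat\mu_b}\Big),\qquad w_k=\frac1{\lambda_k}\ln\frac{1-\lambda_k\hat\mu_b}{1-\lambda_k\nu}\in[0,K].
\]
If $\Lambda_b<\beta\ln T$, this sum is below $-c\sqrt\eta\,n$. Since $|1/\hat\mu_b-1/\mu_b|\le K\eta$, for large $T$ we then have $\sum_kw_k(\mu_bY_k-1)\le-c\sqrt\eta\,n$. By Lemma~\ref{lem:conc}, for $z>0$,
\[
\E\big[e^{-zw_k(\mu_bY_k-1)}\big]\le\frac{e^{zw_k}}{1+zw_k}\le e^{z^2w_k^2/2}.
\]
So the Chernoff bound gives $\P(\Lambda_b<\beta\ln T)\le e^{-c\eta n}$.

Let $E'$ be the event that $E$ holds and the test passes. We have shown that $\P(E')\ge1-K\exp(-c(\ln T)^{1/4})$.

{\bf The total price.} PE always commits within $O(n_1)$ steps. By \eqref{eq:crude} and \eqref{eq:price}, the price of exploration and of a commitment to $a^*$ is always at most $Kn_1^\alpha H(T)$. So the complement of $E'$ contributes $o(H(T))$ to the expected price. On $E'$ the pilot has price $O(n_0)$, and only $a^*$ is pulled after the route ends, in state $z$ say.

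If $\alpha>1$, the price after the route is at most
\[
\sum_bz_b^\alpha\sum_{k\ge0}(z_*+k)^{-\alpha}\le\Big(1+\frac{\alpha-1}{n_0}\Big)\Phi(z).
\]
So the total price on $E'$ is bounded by \eqref{eq:route}.

If $\alpha\le1$, the route has price $O(n_1^\alpha H(n_1))=o(\varphi(T))$. The price after it is at most $(K+H(\Gamma_T))\sum_bz_b^\alpha$, and the last sum is bounded by \eqref{eq:route}. For $\alpha=1$ we have $H(\Gamma_T)\le1+\ln T$. For $\alpha<1$, Jensen's inequality gives $\E[H(\Gamma_T)]\le(\mu^*T)^{1-\alpha}/(1-\alpha)$.

In all cases $\limsup_TL_T/\varphi(T)\le(V+\eps)(1+\eps)^\beta$. Let $\eps\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:freeupper}}

\subsubsection*{Part 1}

Let $n=\lceil\mu^*T+T^{2/3}\rceil$. By Azuma's inequality, $\P(\Gamma_T>n)\le\exp(-T^{1/3}/2)$, and always $C_T\le KT^{1+\alpha}$. So it suffices to bound the expected price of the first $n$ steps.

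Write $\kappa'=(1+\eta)\kappa$, and for small $\eps>0$ set
\[
u_b=\frac{\kappa'}{h(e^{-2\eps}r_b)},\qquad\rho_b^\pm=\frac{(1+2\eta)\kappa}{h(e^{\mp2\eps}r_b)},\qquad\sigma_b=(1-\eps)\rho_b^--4\eps .
\]
As $\eps\to0$, we have $u_b\to(1+\eta)\kappa_b$, while $\rho_b^\pm$ and $\sigma_b$ tend to $(1+2\eta)\kappa_b$. Fix $\eps$ small enough that $e^{-2\eps}r_b>1$ and $\sigma_b>u_b$ for all $b$.

{\bf Rules (i) and (iii).} Rule (i) is used at most $m(1+\sqrt{\ln k})$ times in the first $k$ steps. For large $k$, some step in $[k/2,k]$ therefore does not use it, and so $\min_as_a\ge\frac12\sqrt{\ln k}$ before step $k$.

Let $\hat\mu_{a,s}$ be the estimate from the first $s$ steps on $a$. With $\sup\emptyset=0$, define
\begin{align*}
M&=\sup\{s:\ |\ln(\hat\mu_{a,s}/\mu_a)|>\eps\text{ for some }a\},\\
D&=\sup\{k:\ \hat\mu_{*,s}\,h^{-1}(\kappa'\ln k/s)<e^{-\eps}\mu^*\text{ for some }s\}.
\end{align*}
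Lemma~\ref{lem:conc} gives $\P(M\ge s)\le Ke^{-cs}$. The index increases with $k$, and $h(xy)\ge h(x)+h(y)$ for $x,y\ge1$. So the lemma also gives
\begin{equation}\label{eq:D}
\P(D\ge k)\le\sum_{s\ge1}e^{-\kappa'\ln k-sh(e^\eps)}\le Kk^{-\kappa'} .
\end{equation}
If $k>D$ and $s_b>M$, then rule (iii) can choose $b$ at step $k$ only if $s_b\le u_b\ln k$.

Let $s_b(n)$ count the steps on $b$ among the first $n$. Let $W_b(k,k')$ count those in $(k,k']$ that use rule (ii). Consider the last step $k\le n$ at which $b$ is chosen by rule (i) or (iii). For this $k$,
\begin{equation}\label{eq:count}
s_b(n)\le D+M+K+u_b\ln k+W_b(k,n).
\end{equation}

{\bf A typical event.} Let $k_0=\lceil\exp((\ln n)^{1/3})\rceil$, and define
\[
W(k)=\#\{j\le k:\xi_j\le m\ln j/j\},\qquad W_b^\pm(k)=\#\{j\le k:a_j=b,\ \xi_j\le m\rho_b^\pm/j\}.
\]
These are sums of independent Bernoulli variables, with means $O(\ln^2k)$ and $\rho_b^\pm\ln k+O(1)$. Let $E$ be the event that
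\[
D\le k_0,\qquad M<\tfrac12\sqrt{\ln k_0},\qquad W(k_0)\le\eps\ln n,\qquad\max_{b,\ \pm,\ k\le n}|W_b^\pm(k)-\rho_b^\pm\ln k|\le\eps\ln n .
\]
The tails of $D$ and $M$ and the maximal form of the Chernoff bound give $\P(E^c)\le K\exp(-c(\ln n)^{1/6})$.

Take $n$ large and work on $E$. After step $k_0$ every $s_a$ exceeds $M$, so $\rho_b^-\le\hat\rho_b\le\rho_b^+$. Rule (i) preempts rule (ii) only $O(\sqrt{\ln n})$ times, and $\ln k_0=o(\ln n)$. Hence, for $1\le k\le k'\le n$,
\[
\rho_b^-\ln(k'/k)-3\eps\ln n\le W_b(k,k')\le\rho_b^+\ln(k'/k)+3\eps\ln n .
\]
With \eqref{eq:count} and $u_b\le\rho_b^+$, the upper bound gives
\begin{equation}\label{eq:sbn}
s_b(n)\le D+(\rho_b^++4\eps)\ln n\le n^{o(1)} .
\end{equation}
The lower bound gives $s_b\ge\sigma_b\ln n>u_b\ln n$ before each step $k\in(n^{1-\eps},n]$. So only rule (ii) chooses $b$ in this range.

{\bf The price outside $E$.} Let $\Xi=\max_bs_b(n)\in[1,n]$. By \eqref{eq:price} and \eqref{eq:crude}, the price of the first $n$ steps is at most
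\[
K(n^{1-\alpha}\Xi^\alpha+n^\alpha\Xi^{1-\alpha})\le Kn^{1-\kappa}\Xi^\kappa .
\]
By \eqref{eq:count}, $\Xi\le D+M+W(n)+K\ln n$. Fix $w\in(\kappa,\min(\kappa',1))$. Then \eqref{eq:D} gives $\E[\Xi^w]=O(\ln^2n)$. By H\"older's inequality, $E^c$ contributes $o(n^{1-\kappa}/\ln n)=o(\psi(T))$.

{\bf The price on $E$.} The steps on $a^*$ have total price at most $(K+H(n))\sum_b(\theta_b+s_b(n))^\alpha$. If $\alpha>1/2$, this is at most $n^{1-\alpha+o(1)}=o(\psi(T))$ by \eqref{eq:sbn}. If $\alpha\le1/2$, then $\E[D^\alpha]<\infty$ by \eqref{eq:D}. By \eqref{eq:sbn} and subadditivity of $x^\alpha$, the contribution is then at most
\begin{equation}\label{eq:termA}
(1+o(1))\frac{n^{1-\alpha}}{1-\alpha}\sum_b\big((\rho_b^++4\eps)\ln n\big)^\alpha .
\end{equation}

By \eqref{eq:crude} and \eqref{eq:sbn}, the steps on $b$ among the first $n^{1-\eps}$ have price at most $n^{\alpha(1-\eps)+o(1)}=o(\psi(T))$. A later step $k$ is on $b$ only if $a_k=b$ and $\xi_k\le m\rho_b^+/k$, an event of probability $\rho_b^+/k$. Its price is then at most $(1+o(1))r_bk^\alpha/(\sigma_b\ln n)^\alpha$, again by \eqref{eq:sbn}. Summing over $k$ and $b$, these steps contribute at most
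\begin{equation}\label{eq:termB}
(1+o(1))\frac1\alpha\Big(\frac n{\ln n}\Big)^\alpha\sum_b\frac{r_b\rho_b^+}{\sigma_b^\alpha}.
\end{equation}
This is $o(\psi(T))$ if $\alpha\le1/2$.

Now let $\eps\to0$, using \eqref{eq:termA} for $\alpha\le1/2$ and \eqref{eq:termB} for $\alpha>1/2$. In both cases $\limsup_TL_T/\psi(T)\le(1+2\eta)^\kappa\le1+\eta$.

\subsubsection*{Parts 2 and 3}

We first condition on $\zeta$. No constant below depends on it. The rounds up to $t_0$ lose $O(1)$, and $O(\ln_5T)$ epochs begin before $T$. Since $\ln_3t_{j+1}=(\ln_3t_j)^e$, we have $n_j\le K\ln t_j$ and $1+\ln n_j\le K(\ln_3t_j)^e$. There are three kinds of rounds after $t_0$.

{\bf Refreshes.} During refresh $j$, all coordinates of the state are $O(t_j)$. So each step in its $k$th cycle has expected duration at most $Kt_j^\alpha k^{-\alpha}$. The expected loss of this refresh up to time $T$ is therefore at most $\mu^*\min\{T,Kt_j^\alpha H(n_j)\}$.

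{\bf Wrong commitments.} By Lemma~\ref{lem:conc}, epoch $j$ commits to a wrong arm with probability at most $Ke^{-cn_j}\le K/\ln^4t_{j+1}$. The expected number of such rounds up to $T$ is thus at most
\[
K\sum_{j:\,t_j<T}\frac{\min(T,t_{j+1})}{\ln^4t_{j+1}}=O(T/\ln^3T).
\]

{\bf Correct commitments.} Let $\alpha=1$. After $t_0$, rewards from $B$ come only from refreshes and wrong commitments, so $\E[N_b(T)]=O(T/\ln^3T)$. By \eqref{eq:price}, all rewards of $a^*$ together have expected price at most $KH(T)\sum_b\E[N_b(T)]=O(T/\ln^2T)$.

Let $\alpha>1$. By \eqref{eq:price}, a correct commitment in epoch $j$ has price at most $Kt_j^\alpha$, whatever happened earlier. Its expected loss up to time $T$ is thus at most $\min\{T,Kt_j^\alpha\}$.

{\bf Averaging over $\zeta$.} For every $f\ge0$ we have $\E\sum_jf(t_j)=\int f(t)\,d(\ln_5t)$, where the integral is over $\ln_5t\ge0$.

For $\alpha=1$, it remains to bound $\E\sum_{j:\,t_j<T}\mu^*\min\{T,yt_j\}$ with $y=K(\ln_3T)^e$. The terms with $t_j\le T/\ln^3T$ sum to $O(T/\ln^2T)$. On $[T/\ln^3T,T]$ we have, uniformly,
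\[
d(\ln_5t)=\frac{1+o(1)}{\ln T\,\ln_2T\,\ln_3T\,\ln_4T}\cdot\frac{dt}t .
\]
Since
\[
\int_0^T\min\{T,yt\}\,\frac{dt}t=T(1+\ln y)=(e+o(1))\,T\ln_4T,
\]
we obtain $L_T\le(1+o(1))\psi(T)$.

For $\alpha>1$, the sums $H(n_j)$ are bounded, so it remains to bound $K\,\E\sum_{j:\,t_j<T}\min\{T,t_j^\alpha\}$. The terms with $t_j\le T^{1/(2\alpha)}$ sum to $O(\sqrt T\ln_5T)$. The others contribute at most
\[
KT\big(\ln_5T-\ln_5(T^{1/(2\alpha)})\big)=O\Big(\frac{T}{\ln_2T\,\ln_3T\,\ln_4T}\Big).
\]
This proves Parts 2 and 3. \qed

\end{document}
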